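# A Short Proof that Bellman Completeness Does Not Suffice for Offline RL under Partial Coverage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Snyder and Wei [LSW26] proved that offline reinforcement learning can need arbitrarily many samples even when the data cover an optimal policy and $Q^\star$ lies in a Bellman-complete class of four functions. We give a shorter proof of their full theorem, including the dependence on accuracy, value gap and horizon. A single family of MDPs and a single union bound handle both transition tuples and trajectories. The transitions hide the optimal action behind independent random signs, and they reveal nothing about it unless one sign is read in two different roles. This removes the likelihood computation, the counting of partitions and the two extensions in the original proof.

## 1 Introduction

In offline reinforcement learning (RL), a policy must be chosen from logged data alone. Suppose the learner has a small function class that contains $Q^\star$ and is closed under the Bellman operator. If the data cover every policy, polynomially many samples suffice [CJ19]. Logged data often provide only *partial coverage*, meaning that they cover an optimal policy but perhaps few others.

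Theorem 1 of [LSW26] shows that the same assumptions do not suffice under partial coverage. This settles the open question that motivates their paper. With state space $\mathcal S$, horizon $H$ and value gap $\Delta$, finding an $\epsilon$-optimal policy can require

$$
\Omega\Big(\tfrac1\epsilon\min\big\{\sqrt{|\mathcal S|},\Delta^{-2}\big\}\Big)\text{ tuples}\quad\text{or}\quad
\Omega\Big(\tfrac1{\epsilon\,\mathrm{poly}(H)}\min\big\{2^H,\sqrt{|\mathcal S|},\Delta^{-2}\big\}\Big)\text{ trajectories}.\tag{1}
$$

We reprove both bounds by redesigning the hard instance so that little calculation remains. The only outside tools are textbook inequalities for testing two hypotheses. Further related work is in Appendix A.

## 2 Results Overview

**Lower bound (Section 4).** We prove (1) with explicit constants, rewards in $[0,1]$ and coverage coefficient $4$. The tuple bound holds at horizon $4$, and the trajectory bound holds with $\mathrm{poly}(H)=\sqrt H$.

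**The underlying testing problem (Appendix B).** Let $\theta,\sigma_1,\dots,\sigma_m$ be independent uniform signs. An observer sees $\sigma_i$ for $i\in I$ and $\theta\sigma_j$ for $j\in J$. If $I$ and $J$ are disjoint, the observer learns nothing about $\theta$. In our MDPs, $\theta$ is the optimal action at one state, and the logged transitions are observations of exactly this form. It therefore remains to bound the chance that $I$ meets $J$, and the information in a few slightly biased rewards.

### 2.1 Comparison with prior work

The proof in [LSW26] is the only earlier one we know of. We retain its architecture: a rarely reached choice with gap $\Delta$, a hidden partition of many states, a final state whose best action is never logged, and resampling layers. Hidden partitions go back to [FKSX22] and resampling layers to [JRSW24]. The simplification comes from four changes.

**Independent signs.** The original draws a uniformly random balanced partition. It then introduces an auxiliary zero-gap family, writes out the likelihood of a dataset, and estimates a ratio of binomial coefficients from both sides. We pair the states and orient each pair independently. The partition is still balanced, and without a collision the transition laws agree exactly.

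**One family for both data formats.** The original extends a base instance once for $\epsilon$ and again for trajectories, with a partition in every added layer. Our intermediate transitions are fully known, so the signs are read only at entry and exit. The term $2^H$ then comes from the diagonal of the union bound that gives $\sqrt{|\mathcal S|}$.

**The same best reward everywhere.** The largest mean reward is $1/2$ at every state. Realizability, completeness and the gap all follow from one identity.

**A one-sided trap.** Only the bad branch ends in a choice. We therefore need no lemma showing that the learner should prefer the logged final action.

## 3 Notation and Setting

**Markov decision processes.** The states form layers $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_H$, and each transition advances one layer. As in the hard instance of [LSW26], the available actions may depend on the state. We write $R$ for the mean reward, $J(\pi)$ for the expected total reward of a policy $\pi$, and $d^\pi(s,a)$ for the probability that $\pi$ visits $(s,a)$.

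For a function $f$ of state-action pairs, let $f(s)=\max_a f(s,a)$ and

$$\mathcal Tf(s,a)=R(s,a)+\mathbb E_{s'\sim P(\cdot|s,a)}[f(s')],$$

with no second term in layer $H$. The unique fixed point of $\mathcal T$ is $Q^\star$. We put $V^\star(s)=\max_aQ^\star(s,a)$ and let $\pi^\star$ be a designated optimal policy. The *value gap* is the minimum of $V^\star(s)-\max_{a\ne\pi^\star(s)}Q^\star(s,a)$ over states with more than one action.

**Offline data.** The learner receives a dataset $\mathcal D$ of $n$ independent samples and outputs a policy $\hat\pi$, possibly at random. A *tuple* is a sample $(s,a,r,s')$ with $(s,a)\sim\mu$ and $(r,s')$ drawn from the MDP. A *trajectory* is a full episode of a behavior policy $\pi_b$. Coverage is measured by

$$C^{\pi^\star}=\max_{s,a}\frac{d^{\pi^\star}(s,a)}{H\mu(s,a)},\qquad\text{with }0/0=0.$$

**Standard inequalities** [Tsy09, Chapter 2]. We use three facts.

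- *Le Cam.* If $\theta$ is a uniform sign and an observation has law $\mathbb P_\theta$, then any randomized guess of $\theta$ errs with probability at least $\frac12(1-D_{\rm TV}(\mathbb P_+,\mathbb P_-))$.
- *Pinsker.* $D_{\rm TV}\le\sqrt{\mathrm{KL}/2}$, and KL adds over independent coordinates.
- *Bernoulli divergence.* $\mathrm{KL}(\mathsf{Ber}(x)\|\mathsf{Ber}(y))\le (x-y)^2/(y(1-y))$ for $0<y<1$.

## 4 The Information-Theoretic Lower Bound

**Assumption 1 (Realizability and Bellman completeness).** The learner is given a class $\mathcal F$ with $Q^\star\in\mathcal F$ and $\mathcal Tf\in\mathcal F$ for all $f\in\mathcal F$.

**Theorem 1.** *Fix integers $m\ge1$ and $H\ge4$, and reals $\Delta\in[0,\frac14]$ and $\epsilon\in(0,\frac1{12}]$. There are a finite family $\mathcal M$ of horizon-$H$ MDPs, a class $\mathcal F$ with $|\mathcal F|=4$, a policy $\pi_b$ and a distribution $\mu$ such that every member of $\mathcal M$*

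- *has $|\mathcal S|=2m(H-3)+H+2$ states, at most three actions per state, and rewards in $[0,1]$;*
- *satisfies Assumption 1 and has value gap $\Delta$;*
- *satisfies $\mu=d^{\pi_b}/H$ and $C^{\pi^\star}=\max_{s,a}d^{\pi^\star}(s,a)/d^{\pi_b}(s,a)=4$.*

*Let the true model be uniform on $\mathcal M$. Any learner with $\mathbb E[J(\pi^\star)-J(\hat\pi)]\le\epsilon$, even one that knows $\mathcal M$, $\mu$ and $\pi_b$, needs*

$$
n>\frac{\min\{\sqrt m,\Delta^{-2}\}}{1200\,\epsilon}\ \text{ tuples},\qquad\text{or}\qquad
n>\frac{\min\{2^H,\sqrt m,\Delta^{-2}\}}{1200\,\epsilon}\ \text{ trajectories},
$$

*according to the data format. Here $0^{-2}=\infty$.*

Since $m\ge|\mathcal S|/(3H)$, this gives both bounds in (1), taking $H=4$ for the first. The proof in [LSW26] allows $\epsilon\le\frac14$ with rewards in $[-2,1]$. The remark at the end of Appendix B covers that convention too.

*Proof sketch.* With probability $12\epsilon$ an episode reaches a fork, where action $a\in\{\pm1\}$ produces a pair $(i,a\sigma_i)$ with a random index $i$. Each later step keeps the pair or, at a cost, redraws it. The final pair $(j,b)$ is safe if $b=\theta\sigma_j$, and otherwise leads to a trap whose best action is never logged. A good policy must therefore play $\theta$ at the fork. The data expose $\theta$ only through a reward bias of size $\Delta$, or through an index that occurs both as an $i$ and as a $j$. Appendix B contains the complete proof.

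# Appendices

## A Related Work

**Lower bounds for offline RL.** Foster et al. [FKSX22] hide a subset of states to show that realizability and all-policy coverage do not suffice without completeness. Jia et al. [JRSW24, Section 4.2] pass from tuples to trajectories by repeating layers and letting the behavior policy resample the state. Our keep/reset layers are an instance of their device, which [LSW26] also adapts. Resets likewise erase information in a recent lower bound for partially observed policy evaluation [Jaj26].

**Random signs and collisions.** Pairing points and giving each pair an independent sign is Paninski's construction for uniformity testing [Pan08]. Masking a bit with a uniform sign is the one-time pad [Sha49]. The principle that hidden parities look uniform until a collision occurs appears in the lower bound for testing bipartiteness [GR02]. Our contribution is to arrange the instance of [LSW26] so that these ideas carry the whole argument.

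## B Proofs in Section 4

### B.1 MDP construction

Let $p=12\epsilon$ and $W=\{1,\dots,m\}\times\{\pm1\}$. A model is specified by signs $\theta,\eta,\sigma_1,\dots,\sigma_m$. Under the uniform prior on $\mathcal M$, these are independent and uniform.

The states are:

- the initial state $s_1$;
- a *fork* $s_{\sf F}$ in layer $2$;
- a copy of $W$ in each of layers $3,\dots,H-1$;
- a *trap* $s_{\sf T}$ in layer $H$;
- a *safe state* $z_h$ in each layer $h=2,\dots,H$.

This makes $2m(H-3)+H+2$ states. Writing $w_h\in W$ for the pair held at step $h$, the dynamics are as follows.

| State | Action | Reward | Transition |
|---|---|---|---|
| $s_1$ | only one | $\frac12$ | to $s_{\sf F}$ with probability $p$, otherwise to $z_2$ |
| $z_h$ | only one | $\frac12$ | to $z_{h+1}$, or end if $h=H$ |
| $s_{\sf F}$ | $a\in\{\pm1\}$ | $\mathsf{Ber}(\frac12-\Delta\mathbf 1\{a\ne\theta\})$ | $w_3=(i,a\sigma_i)$ with $i$ uniform |
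| $w_h$ | keep | $\frac12$ | $w_{h+1}=w_h$ |
| $w_h$ | reset | $0$ | $w_{h+1}$ is a fresh uniform pair in $W$ |
| $s_{\sf T}$ | $a\in\{-1,0,1\}$ | $\frac12\mathbf 1\{a=\eta\}$ | end |

The pair $w_H=(j,b)$ produced on leaving layer $H-1$ is not itself a state. It sends the episode to $z_H$ if $b=\theta\sigma_j$, and to $s_{\sf T}$ otherwise. We call $i$ the *entry index* and $j$ the *exit index*.

In particular, an episode that plays $a$ at the fork and never resets ends at $z_H$ if $a=\theta$, and at $s_{\sf T}$ if $a=-\theta$.

### B.2 Function set construction

The mean reward $R_{\theta,\eta}$ does not depend on $\sigma$. Let $\mathcal F$ consist of the functions

$$f_{\theta,\eta}(s,a)=R_{\theta,\eta}(s,a)+\tfrac{H-h}2\qquad(s\in\mathcal S_h).$$

**Checking Assumption 1 and the gap.** The best mean reward at every state is $\frac12$. Hence every $f\in\mathcal F$ has $f(s)=(H-h+1)/2$ throughout layer $h$. In the model $(\theta,\eta,\sigma)$ this gives

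$$\mathcal Tf=f_{\theta,\eta}\qquad\text{for all }f\in\mathcal F.\tag{2}$$

So $\mathcal F$ is Bellman complete and $Q^\star=f_{\theta,\eta}$. The gap is $\Delta$ at the fork and $\frac12$ at every other state with a choice. We take $\pi^\star$ to play $\theta$ at the fork, keep on $W$, and $\eta$ at the trap.

When $\Delta=0$, only two of the four functions are distinct. To have exactly four, add copies of these two with $f(s_{\sf T},0)$ changed to $\frac14$. No maximum changes, so (2) still holds.

### B.3 Dataset construction

The policy $\pi_b$ plays $0$ at the trap and a uniformly random action elsewhere. Given that it reaches the fork, $w_3$ is uniform on $W$, and hence so is every later $w_h$. Exactly half of the pairs $w_H$ lead to the trap. Thus $d^{\pi_b}$ is the same in all models, and we set $\mu=d^{\pi_b}/H$.

**Checking coverage.** The policy $\pi^\star$ never reaches the trap. In each copy of $W$ it visits only the pairs $(i,\theta\sigma_i)$, where the occupancy ratio for keep is $(p/m)\big/(p/(4m))=4$. The ratio is $2$ at $(s_{\sf F},\theta)$, is $1/(1-p/2)\le2$ at $z_H$, and is at most $1$ elsewhere. So $C^{\pi^\star}=4$.

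**How the data depend on the model.** Generate each sample by first drawing its *seed*.

- For a trajectory, the seed is the coin at $s_1$ and, if the fork is reached, the fork action, the entry index, the keep/reset actions and the fresh pairs.
- For a tuple, the seed is $(s,a)\sim\mu$ together with the coin, entry index or fresh pair that its one transition uses, if any.

The list $U$ of all $n$ seeds is independent of the model. It determines the number $K$ of logged fork actions, those actions, the set $I$ of entry indices and the set $J$ of exit indices. For example, the exit index of a trajectory is the index of its last fresh pair, or its entry index if it never resets.

To complete the samples, we need only the vector $\mathbf r$ of the $K$ fork rewards, the sign $\sigma_i$ at each entry, and the sign $\theta\sigma_j$ at each exit. Therefore, in either format,

$$\mathcal D=\Phi\big(U,\ \mathbf r,\ (\sigma_i)_{i\in I},\ (\theta\sigma_j)_{j\in J}\big)\tag{3}$$

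for a map $\Phi$ that does not depend on the model. In particular, $\eta$ is independent of $(\theta,\mathcal D)$.

### B.4 Lower bound proof

**Lemma 2 (A good policy guesses $\theta$).** *Draw $\hat\theta\sim\hat\pi(\cdot|s_{\sf F})$. Then*

$$\mathbb E[J(\pi^\star)-J(\hat\pi)]\ge\tfrac p4\,\mathbb P(\hat\theta\ne\theta).$$

*Proof.* We have $J(\pi^\star)=H/2$, and no mean reward exceeds $\frac12$. So a policy's suboptimality is at least half the probability that it takes an action of mean reward $0$. After playing $-\theta$ at the fork, it either resets, which pays $0$, or reaches the trap, where every action other than $\eta$ pays $0$. Hence

$$J(\pi^\star)-J(\hat\pi)\ge\tfrac p2\,\hat\pi(-\theta|s_{\sf F})\,\big(1-\hat\pi(\eta|s_{\sf T})\big).$$

The sign $\eta$ is uniform and independent of $(\theta,\hat\pi)$. Averaging over it makes the last factor at least $\frac12$. ∎

**Lemma 3 (The data hide $\theta$).** *Let $N=np$. Suppose that $100N\le\min\{\sqrt m,\Delta^{-2}\}$ and, for trajectory data, also that $100N\le2^H$. Then every randomized guess $\hat\theta$ based on $\mathcal D$ has $\mathbb P(\hat\theta\ne\theta)>\frac13$.*

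*Proof.* **Step 1: collisions are rare.** A sample has any given entry index with probability at most $p/m$, and the same holds for exit indices. So the entry index of one sample equals the exit index of a different sample with probability at most $p^2/m$.

A single tuple never has both indices. A single trajectory has equal indices only if it reaches the fork and then either never resets or redraws its entry index at its last reset. This has probability at most $p(2^{3-H}+1/m)$. A union bound gives

$$\mathbb P(I\cap J\ne\emptyset)\le\frac{N^2}m+\underbrace{\frac{8N}{2^H}+\frac Nm}_{\text{trajectories only}}\le0.0001+0.08+0.01<0.1.$$

**Step 2: without a collision, only the rewards matter.** Condition on a value of $U$ with $I\cap J=\emptyset$. For either value of $\theta$, the signs in (3) are independent and uniform, since they involve distinct coordinates of $\sigma$. They are also independent of $\mathbf r$. So the total variation distance between the laws of $\mathcal D$ under $\theta=+1$ and $\theta=-1$ is at most that between the two laws of $\mathbf r$.

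Given $\theta$, the $K$ rewards are independent. Each is $\mathsf{Ber}(\frac12)$ under one value of $\theta$ and $\mathsf{Ber}(\frac12-\Delta)$ under the other. Since $\Delta\le\frac14$, the KL divergence between these is at most $8\Delta^2$ in either direction. By Pinsker's inequality, the distance is at most $2\Delta\sqrt K$.

Le Cam's bound now shows that, for every value of $U$,

$$\mathbb P(\hat\theta\ne\theta\mid U)\ge\tfrac12\Big(1-\mathbf 1\{I\cap J\ne\emptyset\}-2\Delta\sqrt K\Big).$$

Finally, $\mathbb EK\le N$, so $2\Delta\,\mathbb E\sqrt K\le2\Delta\sqrt N\le0.2$. Averaging over $U$ gives $\mathbb P(\hat\theta\ne\theta)\ge\frac12(1-0.1-0.2)>\frac13$. ∎

*Proof of Theorem 1.* Sections B.1–B.3 verify the listed properties. If $n$ is at most the stated threshold, then $N=12\epsilon n$ satisfies the hypothesis of Lemma 3. Lemma 2 then gives $\mathbb E[J(\pi^\star)-J(\hat\pi)]>p/12=\epsilon$. ∎

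**Remark (Range of $\epsilon$).** If negative rewards are allowed, as in the instance of [LSW26], replace each deterministic reward $0$ by $-1$ and set $p=4\epsilon$. Such an action now costs $\frac32$ instead of $\frac12$, so Lemma 2 holds with $3p/4=3\epsilon$ in place of $p/4$. The rest of the proof is unchanged. Both bounds therefore hold for every $\epsilon\in(0,\frac14]$ with rewards in $[-1,1]$.

## C Limitations and Future Work

This paper concerns only the lower bound of [LSW26], and does not revisit their decision-estimation upper bounds. As in their proof, the hard family depends on $\epsilon$, and at $\Delta=0$ the data cover one optimal policy rather than all of them. We do not claim that the rates $\sqrt{|\mathcal S|}$ and $1/(\epsilon\Delta^2)$ are the worst possible under these assumptions, and we leave that question open.
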